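\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\inertia}{inertia}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\tr}{tr}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cond}{\kappa_2}
\newcommand{\ldlt}{$\mathrm{LDL}^\top$}

\title{Pivoting-Free Solution of KKT Systems to Working Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interior-point solvers on GPUs avoid numerical pivoting by condensing the indefinite KKT system into a positive definite one. We prove that this strategy has an inherent accuracy limit, and we remove the limit without reintroducing pivoting. A local method that makes a bounded number of matrix-vector products and backward stable positive definite solves cannot guarantee a backward error of order smaller than $\sqrt{\uu}$, where $\uu$ is the unit roundoff. In contrast, let $K$ be any real symmetric matrix, scaled so that $\|K\|_\infty\le 1/2$, and let $\delta$ be a suitable multiple of $\uu$. The condition number of $K^2+\ii K+\delta I$ is at most five times that of $K$, and its ordinary \ldlt{} factorization is backward stable \emph{in every elimination order}. This factorization solves $Kx=b$ with backward error $O(p^2\uu)$, where $p$ bounds the number of nonzeros in a row of $L+L^\top$. The arguments of its pivots, together with those of $I+\ii K$, give the inertia of a matrix close to $K$. No convexity, rank or conditioning assumption is needed. Real quasi-definite versions apply to KKT systems and to nonsymmetric systems. Finally, a weighted splitting of the variables removes the fill caused by dense constraints, at the price of a logarithmic factor in the condition number.
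\end{abstract}

\section{Introduction}
Each iteration of an interior-point method (IPM) solves a sparse symmetric indefinite Karush--Kuhn--Tucker (KKT) system. When the problem is nonconvex, the method also needs the inertia of that system. On CPUs, both are obtained from a factorization that selects its pivots from the numerical values. On GPUs, the efficient kernels are Cholesky and \ldlt{} factorizations whose elimination order is fixed in advance.

Pacaud, Shin, Montoison, Schanen and Anitescu~\cite{pacaud} obtain speedups of up to a factor of ten with these kernels. They first \emph{condense} the KKT matrix into a positive definite one, using either HyKKT~\cite{golubgreif,regev} or LiftedKKT~\cite{shin}. Their study leaves two difficulties.
\begin{enumerate}
\item \textbf{Accuracy}: Condensation worsens the conditioning. The error analysis in~\cite{pacaud} shows that the effect of the barrier terms is benign near a nondegenerate solution, provided the duality measure is much larger than $\uu$. The conditioning of the problem itself is absorbed in the constants. The survey~\cite{montoison} lists high-precision solves as an open challenge.
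\item \textbf{Sparsity}: One dense constraint makes the condensed matrix dense, even if the KKT matrix has small separators.
\end{enumerate}
We ask whether a reformulation that removes pivoting must give up accuracy or sparsity. We show that local positive definite reformulations must give up accuracy, and that another class of reformulations gives up neither. Earlier work falls into three groups.

\paragraph{Matrices that need no pivoting.}
A symmetric quasi-definite matrix has an \ldlt{} factorization in every order~\cite{vanderbei}, but the factorization may be unstable. Golub and Van Loan~\cite{gvl} and Mathias~\cite{mathias} give a stability criterion for matrices with positive definite Hermitian part. Gill, Saunders and Shinnerl~\cite{gss} transfer it to quasi-definite matrices. These results are the closest to ours: we show how to transform an arbitrary system so that their criterion holds with an absolute constant. A related idea appears in the Toeplitz solver of Chandrasekaran and Sayed~\cite{cs}, who embed $A$ in a quasi-definite matrix with blocks $A^\top A$ and $A$ and eliminate in one prescribed order.

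\paragraph{Perturbation and randomization.}
Regularization and static pivoting~\cite{duffpralet,lidemmel} perturb small pivots by some $\delta$. Entries of order $1/\delta$ can then appear, so the worst-case backward error of the factorization is of order $\delta+\uu/\delta\ge 2\sqrt{\uu}$. Iterative refinement or doubled precision is used to recover the lost digits. Multiplication by random matrices is an alternative for dense problems~\cite{panzhao}, but it generally destroys sparsity.

\paragraph{Other factorizations.}
Sparse QR~\cite{georgeheath} is backward stable and has a static structure, but it requires a different kernel and does not give the inertia. Druinsky, Carlebach and Toledo~\cite{dct} compute the inertia within the fill of sparse QR and study stability experimentally. The algorithms of~\cite{fht,solomonik} bound the cost in terms of treewidth. They choose their pivots from the data and are analyzed in exact arithmetic. Edelman and Holy~\cite{edelman} factorize any symmetric matrix without pivoting over a non-associative algebra, although pivoting improves the accuracy in their experiments.

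\subsection{Contributions}
\begin{enumerate}
\item We prove that local methods based on positive definite solves are limited to half the working digits in the worst case (Theorem~\ref{thm:lower}). On a control problem with condition number $O(n)$, they need $\Omega(n\sqrt{\uu})$ solves or $\Omega(n)$ matrix-vector products to obtain one correct digit. This holds for every choice of penalties, scalings, auxiliary variables and outer iteration.
\item We give an explicit reformulation on which an unmodified \ldlt{} routine is backward stable in every order (Theorems~\ref{thm:factor} and~\ref{thm:solve}). For a symmetric matrix $K$ and for a general square matrix $A$, both suitably scaled, the matrices to factorize are
\[
K^2+\ii K+\delta I
\qquad\text{and}\qquad
\begin{bmatrix}A^\top A+\delta I&A^\top\\ A&-AA^\top-\delta I\end{bmatrix}.
\]
They contain the normal equations, yet the condition number is not squared.
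\item We recover the inertia from the pivots of two unpivoted factorizations, with a backward error bound valid for every symmetric matrix (Theorem~\ref{thm:inertia}). To our knowledge, no earlier deterministic sparse reformulation gives both a solution and the inertia from unpivoted \ldlt{} with backward errors linear in $\uu$.
\item We show that dense rows can be handled within the reformulation. For a matrix of order $N$ and treewidth less than $k$, the cost is $O(Nk^2)$ operations (Theorem~\ref{thm:sparse} and Corollary~\ref{cor:tw}).
\end{enumerate}

\subsection{Notations}
We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_*$ for the sum of the singular values, $\cond(A)=\|A\|\|A^{-1}\|$, and $|A|$ for the entrywise modulus. The conjugate transpose is $A^*$. \emph{Symmetric} always means $A^\top=A$, also for complex matrices. The inertia lists the numbers of positive, negative and zero eigenvalues.

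The \emph{backward error} of $x\neq0$ for the system $Ax=b$ is $\|Ax-b\|/\|x\|$. It is the smallest norm of a matrix $\Delta A$ with $(A+\Delta A)x=b$. For real data the minimum is attained by a symmetric $\Delta A$, namely a multiple of a reflection or of the identity.

We use the standard model of floating-point arithmetic: each operation has relative error at most $\uu$, and there is no overflow or underflow. For complex operations, $\uu$ is a small multiple of the unit roundoff~\cite[Lemma 3.5]{higham}. A product of $k$ factors $(1+\theta)^{\pm1}$ with $|\theta|\le\uu$ differs from $1$ by at most $k\uu/(1-k\uu)$ when $k\uu<1$~\cite[Lemma 3.1]{higham}.

\section{Condensed-space methods and their accuracy}
We first recall the linear system solved by an IPM. We then define a class of methods that contains the condensed-space methods and bound the accuracy it can guarantee.

\subsection{The augmented KKT system}
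Consider the problem of minimizing $f(x)$ subject to $g(x)=0$, $h(x)+s=0$ and $s\ge0$, with multipliers $y$, $z$ and $v$. Let $W$ be the Hessian of the Lagrangian, let $G$ and $H$ be the Jacobians of $g$ and $h$, and let $D_s=\diag(v_i/s_i)$. We scale the slack step by $\Theta=(I+D_s)^{-1/2}$. The scaled Newton step $(d_x,\Theta^{-1}d_s,d_y,d_z)$ solves a system with matrix
\begin{equation}\label{eq:kkt}
K_\Theta=\begin{bmatrix}W&0&G^\top&H^\top\\0&I-\Theta^2&0&\Theta\\G&0&0&0\\H&\Theta&0&0\end{bmatrix}.
\end{equation}
HyKKT factorizes $W+H^\top D_sH+\gamma G^\top G$ for a large $\gamma$ and applies the conjugate gradient method to a Schur complement. LiftedKKT factorizes a matrix of the same form, with a positive diagonal matrix in place of $\gamma$, and applies iterative refinement.

\subsection{A lower bound for positive definite reformulations}
Let $G\in\mathbb R^{n\times n}$ have ones on its diagonal, $-1$ on its subdiagonal and zeros elsewhere. The control problem of minimizing $\|x\|^2/(2n)$ subject to $x_1=1$ and $x_{j+1}=x_j$ has the KKT system
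\begin{equation}\label{eq:hard}
K_n\begin{bmatrix}x\\y\end{bmatrix}=b,\qquad
K_n=\begin{bmatrix}I/n&G^\top\\G&0\end{bmatrix},\qquad b=\begin{bmatrix}0\\e_1\end{bmatrix}.
\end{equation}
Its solution has $x^\star=(1,\dots,1)^\top$ and $y^\star=-G^{-\top}x^\star/n$. The nonzero blocks of $K_n^{-1}$ are $G^{-1}$, $G^{-\top}$ and $-G^{-\top}G^{-1}/n$. Since $\|G\|\le2$ and $\|G^{-1}\|\le n$, we have $\|K_n\|\le3$ and $\|K_n^{-1}\|\le2n$.

We assign $x_j$ and $y_j$ to \emph{stage} $j$. Auxiliary vectors may have any number of entries at each stage. A matrix has \emph{reach} $r\ge1$ if it only couples stages at distance at most $r$.

\begin{definition}
A \emph{local method} starts from $b$ and generates new vectors by linear combinations, products with matrices of reach $r$, and solves with symmetric positive definite matrices of reach $r$. It returns one of these vectors. The coefficients and matrices may depend in any way on the data and on earlier results. An \emph{$\varepsilon$-solver} answers each system $Ax=c$ with backward error at most $\varepsilon\|A\|$, and returns $0$ if $c=0$.
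\end{definition}

The class contains HyKKT, Richardson or Krylov refinement with the LiftedKKT matrix, the augmented Lagrangian method and the normal equations. The error analysis in~\cite{pacaud} models the Cholesky factorization as an $\varepsilon$-solver with $\varepsilon$ proportional to $\uu$.

An $\varepsilon$-solver can be imitated by $O(\varepsilon^{-1/2})$ matrix-vector products. This is due to Derezi\'nski, Nakatsukasa and Rebrova~\cite{dnr}, and we include a short proof.

\begin{lemma}\label{lem:poly}
For $0<\varepsilon\le1$, there is an $\varepsilon$-solver whose answer is $\chi(A/\|A\|)c/\|A\|$, where $\chi$ is a polynomial of degree at most $\pi/\sqrt\varepsilon$.
\end{lemma}
\begin{proof}
Let $k=\lceil\pi/\sqrt\varepsilon\rceil$ and write $\lambda=\sin^2\theta$ with $0<\theta\le\pi/2$. The function $\varphi(\lambda)=\sin^2(k\theta)/(k^2\sin^2\theta)$ is a polynomial of degree $k-1$ with $\varphi(0)=1$. Hence $\chi=(1-\varphi)/\lambda$ is a polynomial of degree $k-2$. Where $\varphi\ne0$, the partial fraction expansion of $k^2/\sin^2(k\theta)$ gives
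\[
\frac{\chi}{\varphi}=\frac{k^2}{\sin^2(k\theta)}-\frac1{\sin^2\theta}=\sum_{j=1}^{k-1}\frac1{\sin^2(\theta+j\pi/k)}\ge\frac{k^2}{\pi^2},
\]
because one of the angles in the sum is within $\pi/k$ of $\pi$. Thus $|1-\lambda\chi(\lambda)|\le\varepsilon|\chi(\lambda)|$ on $(0,1]$. The claim follows by diagonalizing $A$.
\end{proof}

Indefinite systems need $\Omega(1/\varepsilon)$ products to reach backward error $\varepsilon$~\cite{dmmm}. We exploit this gap through the support argument used for lower bounds in convex optimization~\cite{nesterov}.

\begin{theorem}[Accuracy limit of condensation]\label{thm:lower}
For $0<\varepsilon\le1$, there is an $\varepsilon$-solver with the following property. Suppose a local method applied to~\eqref{eq:hard} makes $q$ solves and $m$ products, with
\begin{equation}\label{eq:budget}
1+r\big(m+\pi q/\sqrt\varepsilon\big)\le n/2 .
\end{equation}
Then its output $\zeta=(x,y)$ satisfies $\|x-x^\star\|\ge\|x^\star\|/\sqrt2$ and $\|K_n\zeta-b\|\ge\|\zeta\|/(6n)$.
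\end{theorem}
\begin{proof}
Take the solver of Lemma~\ref{lem:poly}. The vector $b$ is supported on stage $1$. A product extends the support by at most $r$ stages, and a solve by at most $\pi r/\sqrt\varepsilon$ stages. By~\eqref{eq:budget}, $x_j=0$ for $j>n/2$, which proves the first bound.

Let $\zeta^\star=(x^\star,y^\star)$. Since $\|y^\star\|\le\|x^\star\|$, we get $\|\zeta^\star\|\le\sqrt2\|x^\star\|\le2\|\zeta-\zeta^\star\|$. Hence $\|\zeta\|\le3\|\zeta-\zeta^\star\|\le6n\|K_n\zeta-b\|$.
\end{proof}

The solver above is artificial. Up to a logarithm, the obstruction persists when the only error is a relative perturbation of size $\varepsilon$ in the diagonal of $A$. The standard model allows this error, with $\varepsilon=\uu$, when $A$ is assembled. The proof uses the exponential weights of Combes and Thomas~\cite{ct}.

\begin{proposition}\label{prop:lower}
Let $0<\varepsilon\le1$ and $\sigma,\Lambda\ge1$. Suppose each matrix $A$ passed to the solver has unit diagonal and norm at most $\sigma$, and the solver returns $(A+\varepsilon I)^{-1}c$. Suppose $\Lambda$ bounds the norms of the other matrices and the $1$-norm of the coefficients of each combination. If $t$ operations of a local method applied to~\eqref{eq:hard} achieve $\|x-x^\star\|\le\|x^\star\|/4$, then
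\[
t\,\log(4\Lambda/\varepsilon)\ge\frac{n}{4r}\sqrt{\varepsilon/\sigma}-2 .
\]
\end{proposition}
\begin{proof}
Let $a=\frac12\sqrt{\varepsilon/\sigma}$, and let $Z$ multiply stage $j$ by $\exp(a(\lceil j/r\rceil-1))$. With the stages grouped by $r$, a matrix of reach $r$ is block tridiagonal. Write it as $A=A_-+A_0+A_+$, where each block diagonal has norm at most $\|A\|$. Then $ZAZ^{-1}=e^{-a}A_-+A_0+e^aA_+$ has norm at most $4\|A\|$.

In a solve, the symmetric part of $Z(A+\varepsilon I)Z^{-1}$ is
\[
A+\varepsilon I+(\cosh a-1)(A_-+A_+)\succeq(\varepsilon-2\sigma a^2)I=\tfrac{\varepsilon}{2}I ,
\]
so $\|Z(A+\varepsilon I)^{-1}Z^{-1}\|\le2/\varepsilon$. Since $\|Zb\|=1$, the output satisfies $\|Z\zeta\|\le(4\Lambda/\varepsilon)^t$. The assumed accuracy forces $|x_j|\ge1/2$ for some $j>n/2$, and so $\|Z\zeta\|\ge\frac12\exp(a(n/(2r)-1))$. Taking logarithms concludes the proof.
\end{proof}

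\subsection{Discussion}
For bounded $q$, $m$ and $r$, Theorem~\ref{thm:lower} with $n$ of order $\varepsilon^{-1/2}$ gives a backward error $\Omega(\sqrt\varepsilon)$. The exponent is sharp. Indeed, let $K$ be symmetric and nonsingular with $\|K\|=1$, and let $y$ be the answer to $K^2y=b$. If $\|Ky\|\ge\sqrt\varepsilon\|y\|$, then $Ky$ has backward error at most $\sqrt\varepsilon$. Otherwise a large multiple of $y$ does.

These are worst-case bounds, and they do not cover nonlocal changes of variables. They show that no tuning within the class yields a guarantee at working precision. The next section keeps locality and the fixed elimination order, and drops positive definiteness.

\section{Solving KKT systems without pivoting}
We describe one method for a class of systems $Fx=c$, and then show how to bring KKT systems into this class.

\subsection{The reformulation}\label{sec:method}
\begin{assumption}\label{hyp}
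The matrix $F\in\mathbb C^{N\times N}$ and the parameter $\delta$ satisfy:
\begin{itemize}
\item[(a)] $\re z^*Fz\ge0$ for all $z$, and $JF$ is symmetric for a diagonal matrix $J$ with entries $\pm1$.
\item[(b)] $\|\,|F|\,\|\le1/2$. As $|F|$ is symmetric, it suffices that $\|F\|_\infty\le1/2$.
\item[(c)] An arbitrary elimination order is fixed. Each row of $L+L^\top$ has at most $p$ nonzeros, where $L$ is the symbolic Cholesky factor of the pattern of $I+|F|+|F|^2$.
\item[(d)] $80p^2\uu\le\delta\le1/8$.
\end{itemize}
\end{assumption}
Conditions (a) and (b) are invariant under symmetric permutations, so we take the order to be $1,\dots,N$. Define
\begin{equation}\label{eq:M}
M:=J(F-F^2+\delta I).
\end{equation}
This matrix is symmetric, because $JF^2=(JF)J(JF)$. The method has three steps:
\begin{enumerate}
\item Assemble the lower triangle of $M$ and factorize $M=LDL^\top$ without pivoting;
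\item Solve $LDL^\top y=Jc$ by substitution;
\item Return $x=y-Fy$.
\end{enumerate}
In exact arithmetic, $Fx-c=-\delta y$. The factorization is the usual one: for $k=1,\dots,N$,
\begin{equation}\label{eq:ldl}
s_{ik}=M_{ik}-\sum_{j<k}l_{ij}d_jl_{kj}\ \ (i\ge k),\qquad d_k=s_{kk},\qquad l_{kk}=1,\qquad l_{ik}=s_{ik}/d_k\ \ (i>k).
\end{equation}
The sums may be evaluated in any order, as happens in supernodal and multifrontal codes.

\subsection{Three instances}\label{sec:instances}
In each instance we first scale the system by a power of two so that (b) holds.

\paragraph{Arbitrary symmetric systems.}
For a real symmetric system $Kx=b$, take $F=\ii K$, $J=I$ and $c=\ii b$. Then
\begin{equation}\label{eq:complex}
M=K^2+\ii K+\delta I .
\end{equation}
To obtain the inertia, we also factorize $I+\ii K$ in the same order, with pivots $d'_k$, and form
\begin{equation}\label{eq:nu}
\nu:=\frac N2-\frac1\pi\sum_{k=1}^N\big(\Arg d_k+\Arg d_k'\big).
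\end{equation}
The integer nearest to $\nu$ is returned as the number of negative eigenvalues.

\paragraph{Convex KKT systems.}
Let $K=\left[\begin{smallmatrix}Q&G^\top\\G&-C\end{smallmatrix}\right]$ with $Q,C\succeq0$. This includes~\eqref{eq:kkt} when $W\succeq0$. Take $J=\diag(I,-I)$, $F=JK$ and $c=Jb$. Then
\begin{equation}\label{eq:convex}
M=K-KJK+\delta J
\end{equation}
is real and has the same order as $K$.

\paragraph{Arbitrary square systems.}
For a real system $Ax_1=b$, apply the previous instance with $Q=C=0$, $G=A$ and right-hand side $(0,b)$. The unknown is $(x_1,x_2)$, and
\begin{equation}\label{eq:real}
M=\begin{bmatrix}A^\top A+\delta I&A^\top\\A&-AA^\top-\delta I\end{bmatrix}.
\end{equation}
With $A=K$, this solves nonconvex KKT systems in real arithmetic.

\subsection{Discussion}
The Golub--Greif strategy adds $\gamma G^\top G$ to the primal block, and $\gamma$ must be large. The matrices~\eqref{eq:convex} and~\eqref{eq:real} augment both diagonal blocks with a weight of order one and keep the off-diagonal blocks. The quadratic terms make every pivot at least a fixed fraction of the squared norm of its column. The linear terms preserve the small singular values. The shift $\delta$ only has to absorb rounding errors, which is why it can be proportional to $\uu$.

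\section{Error analysis of the reformulated system}
Assumption~\ref{hyp} holds throughout this section.

\subsection{Cocoercivity}
We call a matrix $X$ \emph{cocoercive} if, for all $z\neq0$,
\begin{equation}\label{eq:coco}
\re z^*Xz>0\qquad\text{and}\qquad\|Xz\|^2\le\tfrac94\re z^*Xz .
\end{equation}
This is the criterion of~\cite{gvl,mathias} with a fixed constant. The matrix $F(I-F)$ is the extragradient operator of $F$, and its cocoercivity for monotone linear maps is known in the analysis of first-order methods~\cite{glg}. We need a version that tolerates perturbations.

\begin{proposition}\label{prop:coco}
If $\|E\|\le\delta/4$, then $J(M+E)$ and $I+F+E$ are cocoercive. If $F$ is nonsingular, then $\cond(M)\le5\cond(F)$.
\end{proposition}
\begin{proof}
For any matrix $C$ with $\|C\|\le1$,
\begin{equation}\label{eq:contr}
\|(I-C)w\|^2=2\re w^*(I-C)w+\|Cw\|^2-\|w\|^2\le2\re w^*(I-C)w .
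\end{equation}
As $\|F+E\|<1$, this proves the claim for $I+F+E$.

Write $J(M+E)=X_0+X_1$, with $X_0=F(I-F)$ and $X_1=\delta I+JE$. Given $z\ne0$, put $w=Fz$ and $x=z-w$, so that $X_0z=Fx=(I-F)w$. By (a) and~\eqref{eq:contr},
\[
a_0:=\re z^*X_0z=\re x^*Fx+\re w^*(I-F)w\ge\tfrac12\|X_0z\|^2 .
\]
Next, $a_1:=\re z^*X_1z$ is positive, and~\eqref{eq:contr} with $C=-JE/\delta$ gives $\|X_1z\|^2\le2\delta a_1$. By the Cauchy--Schwarz inequality,
\[
\|(X_0+X_1)z\|^2\le\big(\sqrt{2a_0}+\sqrt{2\delta a_1}\big)^2\le(2+2\delta)(a_0+a_1)\le\tfrac94(a_0+a_1).
\]

Let $\sigma$ be the smallest singular value of $F$. The singular values of $X_0$ lie in $[\sigma/2,3\|F\|/2]$. Since $a_0\ge0$, we have $\|Mz\|^2\ge\|X_0z\|^2+\delta^2\|z\|^2\ge\frac12(\sigma/2+\delta)^2\|z\|^2$. Also $\|M\|\le3\|F\|/2+\delta\le3\cond(F)(\sigma/2+\delta)$. Hence $\cond(M)\le3\sqrt2\,\cond(F)$.
\end{proof}

In particular, \eqref{eq:convex} and~\eqref{eq:real} are quasi-definite. Cocoercivity is inherited during elimination.

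\begin{proposition}\label{prop:schur}
Suppose $JX$ is cocoercive, and partition $X$ and $J=\diag(J_1,J_2)$ conformally. Then $X_{11}$ is nonsingular and $J_2S$ is cocoercive, where $S=X_{22}-X_{21}X_{11}^{-1}X_{12}$. Consequently $\|S\|\le9/4$, and the first column $s$ of $S$ satisfies $s_1\ne0$ and $\|s\|^2\le\frac94|s_1|$.
\end{proposition}
\begin{proof}
The block $J_1X_{11}$ has positive definite Hermitian part, so it is nonsingular. Given $w\neq0$, let $z=(-X_{11}^{-1}X_{12}w,w)$. Then $JXz=(0,J_2Sw)$ and $z^*JXz=w^*J_2Sw$, so~\eqref{eq:coco} passes to $J_2S$. The norm bound follows from the Cauchy--Schwarz inequality, and the last claim is the case $w=e_1$.
\end{proof}

\subsection{Numerical factorization}
From now on, $L$, $D$ and $s_{ik}$ denote computed quantities, and $l_j$ is the $j$th column of $L$. Let $\omega:=4p\uu$. It bounds the relative error accumulated in $p+2$ roundings, and (d) gives
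\begin{equation}\label{eq:omega}
20p\omega\le\delta,\qquad\omega\le1/160 .
\end{equation}

\begin{theorem}[Stability in every order]\label{thm:factor}
In floating-point arithmetic, the assembly and factorization of $M$ run to completion, and
\[
LDL^\top=M+E,\qquad\|E\|\le\delta/4,\qquad\big\|\,|L||D||L^\top|\,\big\|\le3p .
\]
If $J=I$, the same holds for the factorization of $I+F$ whenever this matrix is stored exactly, as it is for $F=\ii K$.
\end{theorem}
\begin{proof}
The assembled matrix $\widehat M$ is symmetric and satisfies $|\widehat M-M|\le\omega(|F|+|F|^2+\delta I)$. The matrix in parentheses has norm at most $7/8$. Therefore
\begin{equation}\label{eq:assembly}
\|\widehat M-M\|+\omega\,\|\,|\widehat M|\,\|\le2\omega .
\end{equation}
We prove by induction on $j$ that
\begin{equation}\label{eq:ind}
d_j\ne0\qquad\text{and}\qquad|d_j|\,\|l_j\|^2\le3 .
\end{equation}
Assume this for $j<k$, and set $B_k=\sum_{j<k}|d_j|\,|l_j||l_j|^\top$. Each row of $L$ has at most $p$ nonzeros. Hence, for real $x$,
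\[
x^\top B_kx\le\sum_{j<k}|d_j|\,\|l_j\|^2\sum_{i:\,l_{ij}\ne0}x_i^2\le3p\|x\|^2 ,
\]
and $\|B_k\|\le3p$. Define a symmetric matrix $E_k$ by its entries with $i\ge j$:
\[
(E_k)_{ij}=\begin{cases}
\sum_{m\le j}l_{im}d_ml_{jm}-\widehat M_{ij},&j<k,\\[2pt]
s_{ik}+\sum_{m<k}l_{im}d_ml_{km}-\widehat M_{ik},&j=k,\\[2pt]
0,&j>k.
\end{cases}
\]
Each term of a sum in~\eqref{eq:ldl} undergoes at most $p+1$ roundings. For $j<k$, the division gives $|l_{ij}d_j-s_{ij}|\le\omega|l_{ij}d_j|$. Thus $|E_k|\le\omega(|\widehat M|+B_k)$. By~\eqref{eq:assembly} and~\eqref{eq:omega},
\begin{equation}\label{eq:Ek}
\|\widehat M+E_k-M\|\le(2+3p)\omega\le\delta/4 .
\end{equation}
This bound involves only the first $k-1$ columns of $L$. By Proposition~\ref{prop:coco}, $J(\widehat M+E_k)$ is cocoercive.

The matrix $\widehat M+E_k-\sum_{j<k}d_jl_jl_j^\top$ vanishes in its first $k-1$ rows and columns. Its trailing block is therefore the exact Schur complement of $\widehat M+E_k$ after $k-1$ steps. The first column of that block is the computed vector $s=(s_{ik})_{i\ge k}$. Proposition~\ref{prop:schur} gives $d_k\ne0$ and $\|s\|^2\le\frac94|d_k|$. It follows that
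\[
|d_k|\,\|l_k\|^2\le(1+\omega)^2\|s\|^2/|d_k|\le3 ,
\]
which completes the induction. The bound on $B_k$ and~\eqref{eq:Ek}, taken with $k=N+1$, prove the claim.

For $I+F$ there is no assembly error and $\|\,|I+F|\,\|\le3/2$. So~\eqref{eq:assembly} holds, and the same proof applies.
\end{proof}

\subsection{Solution of the linear system}
\begin{theorem}[Backward stability]\label{thm:solve}
For $c\neq0$, the vector $\widehat x$ computed by the method of \S\ref{sec:method} satisfies $\|F\widehat x-c\|\le4\delta\|\widehat x\|$.
\end{theorem}
\begin{proof}
Substitution with at most $p$ nonzeros per row solves a system whose entries are perturbed by relative amounts at most $\omega$~\cite[Section 8.1]{higham}. Hence $(LDL^\top+E')\widehat y=Jc$, with
\[
\|E'\|\le\big((1+\omega)^3-1\big)\,3p\le10p\omega\le\delta/2 .
\]
The last step gives $\widehat x=(I-F)\widehat y+e$, with $\|e\|\le\frac32\omega\|\widehat y\|\le0.075\,\delta\|\widehat y\|$. Since $\|F\|\le1/2$ and $\delta\le1/8$, we get $\|\widehat x\|\ge0.49\|\widehat y\|$. By~\eqref{eq:M} and Theorem~\ref{thm:factor},
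\[
F\widehat x-c=-\big(\delta I+J(E+E')\big)\widehat y+Fe .
\]
Its norm is at most $(1+\frac14+\frac12+0.04)\,\delta\|\widehat y\|\le4\delta\|\widehat x\|$.
\end{proof}

\begin{corollary}\label{cor:solve}
For $b\ne0$, the instances of \S\ref{sec:instances} give a real solution with backward error at most $6\delta$, as follows.
\begin{enumerate}
\item[(i)] For~\eqref{eq:complex}, take the longer of the vectors $\re\widehat x\pm\im\widehat x$.
\item[(ii)] For~\eqref{eq:convex}, take $\widehat x$.
\item[(iii)] For~\eqref{eq:real} with $A$ symmetric, take the longer of the vectors $\widehat x_1\pm\widehat x_2$.
\item[(iv)] For~\eqref{eq:real} with any nonsingular $A$ such that $8\delta\|A^{-1}\|\le1$, take $\widehat x_1$.
\end{enumerate}
In (i)--(iii), the matrix may be singular.
\end{corollary}
\begin{proof}
For (i), let $r=K\widehat x-b$. The two candidates have residuals $\re r\pm\im r$, of norm at most $\sqrt2\|r\|\le6\delta\|\widehat x\|$. Their squared norms sum to $2\|\widehat x\|^2$, so the longer one has norm at least $\|\widehat x\|$. The same argument proves (iii), and (ii) is immediate.

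In (iv), $\|A^\top\widehat x_2\|\le4\delta\|\widehat x\|$ implies $\|\widehat x_2\|\le\|\widehat x\|/2$. Hence $\|\widehat x_1\|\ge\frac{\sqrt3}2\|\widehat x\|$, and $\|A\widehat x_1-b\|\le4\delta\|\widehat x\|\le6\delta\|\widehat x_1\|$.
\end{proof}

On problem~\eqref{eq:hard} ordered by stages, the matrix~\eqref{eq:convex} has reach $2$ and $p$ is bounded. One unpivoted solve then gives a backward error $O(\uu)$ and a relative error $O(n\uu)$, with constants independent of $n$. For $n$ a small multiple of $1/\uu$, Theorem~\ref{thm:lower} shows that a positive definite method of bounded reach needs $\Omega(\uu^{-1/2})$ solves and products to guarantee this accuracy.

\subsection{Computation of the inertia}
Counting eigenvalues through the phase of a determinant is a classical idea, used for Hermitian matrices in~\cite{gs}, for example. The phase is only defined modulo $2\pi$, so a branch must be selected. Here all pivots lie in the right half-plane, and they select it.

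\begin{theorem}[Inertia from the pivots]\label{thm:inertia}
Let $K$ be real symmetric with eigenvalues $\lambda_1,\dots,\lambda_N$, and let $F=\ii K$. Evaluate~\eqref{eq:nu} from the computed pivots with absolute error at most $1/6$, and let $\widehat\nu$ be the nearest integer. If $\eta\ge0$ satisfies $2\delta\sum_{|\lambda_j|>\eta}|\lambda_j|^{-1}\le1$, then
\begin{equation}\label{eq:count}
\#\{j:\lambda_j<-\eta\}\le\widehat\nu\le\#\{j:\lambda_j\le\eta\}.
\end{equation}
In particular:
\begin{enumerate}
\item[(i)] If $K$ is nonsingular and $2\delta\|K^{-1}\|_*\le1$, then $K$ has exactly $\widehat\nu$ negative eigenvalues.
\item[(ii)] For every $K$, there is a real symmetric $\Delta K$ with $\|\Delta K\|\le3N\delta$ and $\inertia(K+\Delta K)=(N-\widehat\nu,\widehat\nu,0)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Consider the convex set of matrices $X$ with positive definite Hermitian part. By the argument of Proposition~\ref{prop:schur}, the exact pivots of $X$ have positive real parts. The sum $\Phi(X)$ of their principal arguments is thus a smooth branch of $\arg\det X$ with $\Phi(I)=0$. The sum of the principal arguments of the eigenvalues is a continuous branch with the same value at $I$, so the two sums coincide.

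Let $X$ be $M$ or $I+\ii K$. Both are normal and satisfy $\|X^{-1}\|\le1/\delta$. By Theorem~\ref{thm:factor}, the computed pivots are the exact pivots of $X+E$ for some $\|E\|\le\delta/4$. Jacobi's formula gives
\begin{equation}\label{eq:phase}
|\Phi(X+E)-\Phi(X)|\le\int_0^1\big|\tr\big(X^{-1}(I+tEX^{-1})^{-1}E\big)\big|\,dt\le\frac\delta3\|X^{-1}\|_* .
\end{equation}

The eigenvalues of the two matrices are $a_j=\delta+\lambda_j^2+\ii\lambda_j$ and $a_j'=1+\ii\lambda_j$. Their product is
\[
a_ja_j'=\delta+\ii\lambda_j(1+\delta+\lambda_j^2).
\]
Let $\epsilon_j=1$ if $\lambda_j\ge0$ and $\epsilon_j=-1$ otherwise. Then $\Arg a_j+\Arg a_j'=\epsilon_j(\pi/2-\psi_j)$, where $0<\psi_j\le\pi/2$ and $\sin\psi_j=\delta/|a_ja_j'|$. If $\lambda_j\neq0$, we also have $\psi_j\le\tan\psi_j\le\delta/|\lambda_j|$.

Since $|a_j|+|a_j'|\le3$, the two errors~\eqref{eq:phase} sum to at most
\[
\frac\delta3\sum_j\Big(\frac1{|a_j|}+\frac1{|a_j'|}\Big)=\sum_j\frac{|a_j|+|a_j'|}3\,\sin\psi_j\le\sum_j\psi_j .
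\]
Let $n_-$ be the number of negative $\lambda_j$. Substituting in~\eqref{eq:nu} shows that $\pi(\nu-n_-)$ differs from $\sum_j\epsilon_j\psi_j$ by at most $\sum_j\psi_j$. Equivalently,
\[
n_--\frac2\pi\sum_{\lambda_j<0}\psi_j\le\nu\le n_-+\frac2\pi\sum_{\lambda_j\ge0}\psi_j .
\]
Each term $2\psi_j/\pi$ is at most $1$, and the terms with $|\lambda_j|>\eta$ sum to at most $1/\pi$. Hence $\nu$ is within $1/\pi$ of the interval in~\eqref{eq:count}. The endpoints of this interval are integers and $1/\pi+1/6<1/2$, which proves~\eqref{eq:count}.

For (i), take $\eta=0$. For (ii), take $\eta=2N\delta$, which is always admissible. Then shift each eigenvalue in $[-\eta,\eta]$ by $\pm3N\delta$, choosing the signs so that exactly $\widehat\nu$ eigenvalues are negative.
\end{proof}

\subsection{Accuracy of the interior-point step}
Scaled augmented systems are known to remain well conditioned near a regular solution (see~\cite{gos} for the convex case). We record the version needed for~\eqref{eq:kkt}.

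\begin{proposition}\label{prop:ipm}
Let $f,g,h$ be twice continuously differentiable. Consider a KKT point at which the gradients of the equality and active inequality constraints are linearly independent. Suppose that, at this point, $W$ is positive definite on $\{a:Ga=0,\ (Ha)_i=0\text{ whenever }v_i^\star>0\}$. Then $\|K_\Theta\|$ and $\|K_\Theta^{-1}\|$ are uniformly bounded over all nearby iterates with $s,v>0$.
\end{proposition}
\begin{proof}
The diagonal entries of $\Theta$ lie in $[0,1]$, so $K_\Theta$ is bounded. By compactness, it suffices to show that each limit of $K_\Theta$ at the KKT point is nonsingular. In such a limit, $\Theta_{ii}=0$ if $v_i^\star>0$, and $\Theta_{ii}=1$ if $s_i^\star>0$.

Let $(a_x,a_s,a_y,a_z)$ be in the kernel. The four block equations give $a_x^\top Wa_x+a_s^\top(I-\Theta^2)a_s=0$, and the last two put $a_x$ in the subspace above. Hence $a_x=0$ and $(I-\Theta^2)a_s=0$. The last equation gives $\Theta a_s=0$, so $a_s=0$. The second gives $\Theta a_z=0$, so $a_z$ vanishes on the inactive constraints. The first equation and linear independence give $a_y=0$ and $a_z=0$.
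\end{proof}

Forming $K_\Theta$ perturbs it by $O(\uu)$. For small enough $\uu$, Corollary~\ref{cor:solve} therefore gives the scaled step for a given right-hand side with relative error $O(\uu)$, and Theorem~\ref{thm:inertia} gives the exact inertia. The constants depend on the problem but not on the barrier parameter. Unlike~\cite{pacaud}, we need no strict complementarity, no centrality condition and no lower bound on the duality measure.

\section{Treatment of dense rows}
The matrix $M$ contains the pattern of $K^2$, so a dense row of $K$ still makes it dense. We remove this effect by splitting each variable into copies linked by equality constraints. Such splittings are known as matrix stretching~\cite{grcar} or sparsification~\cite{ay}. We choose weights for which the loss depends only on the height of the splitting tree, and not on the number of copies.

\subsection{A weighted lifting}
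Let $K\in\mathbb R^{N\times N}$ be symmetric with $\|K\|_\infty\le1/2$. Fix a rooted \emph{tree decomposition} with $\ell$ levels and at most two children per node. That is, each node $t$ carries a set of indices, called its bag, such that
\begin{itemize}
\item the $n_i\ge1$ nodes whose bags contain $i$ form a subtree;
\item if $K_{ij}\ne0$, some bag contains both $i$ and $j$.
\end{itemize}
Let $w_t\ge1$ bound the size of bag $t$, and let $w=\max_tw_t$. Assigning each nonzero to one bag gives $K=\sum_tK^{(t)}$, where the matrices $K^{(t)}$ are symmetric with disjoint supports.

We create a copy $(i,t)$ for each index $i$ in bag $t$. The copy of $i$ closest to the root is its \emph{top} copy. The $N$ top copies are listed first, followed by the $N'$ other copies. Set
\[
q_{it}=\frac1{2n_i}+\sum_j|K^{(t)}_{ij}|,\qquad\text{so that}\quad\sum_tq_{it}\le1 .
\]
Let $m_{it}=1$ for a top copy. For the other copies, let $m_{it}=q_{it}+\sum_cm_{ic}$, where $c$ runs over the children of $t$ whose bags contain $i$. In all cases,
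\begin{equation}\label{eq:mass}
m_{it}\ge q_{it}+\sum_cm_{ic}.
\end{equation}
Define matrices $P$ and $K_0$, indexed by the copies, whose only nonzero entries are
\[
P_{(i,c),(i,t)}=\sqrt{m_{ic}/m_{it}}\quad(c\text{ a child of }t),\qquad
(K_0)_{(i,t),(j,t)}=\frac{K^{(t)}_{ij}}{\sqrt{m_{it}m_{jt}}}.
\]
Let $B$ consist of the last $N'$ rows of $I-P$. The lifted matrix is
\[
\widetilde K=\begin{bmatrix}K_0&B^\top\\B&0\end{bmatrix},\qquad\text{of order }\widetilde N=N+2N'\le2\sum_tw_t .
\]
Let $R=[\,I_N\ \ 0\,]$ extract the top copies from a vector of length $\widetilde N$.

\begin{proposition}\label{prop:lift}
We have $\|\,|\widetilde K|\,\|\le3$. If $K$ is nonsingular, then $\|\widetilde K^{-1}\|\le3\ell\|K^{-1}\|$. Moreover, for every real symmetric $\Delta$ with $\|\Delta\|\le1/(4\ell)$, there is a real symmetric $\Delta K$ with $\|\Delta K\|\le4\ell\|\Delta\|$ such that
\begin{enumerate}
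\item[(i)] $(\widetilde K+\Delta)z=R^\top b$ implies $(K+\Delta K)Rz=b$;
\item[(ii)] $\inertia(\widetilde K+\Delta)=\inertia(K+\Delta K)+(N',N',0)$.
\end{enumerate}
\end{proposition}
\begin{proof}
We first bound $K_0$. Each row of $P$ has at most one nonzero, so $\Gamma:=I-P^\top P$ is diagonal. By~\eqref{eq:mass}, its entry at $(i,t)$ lies between $q_{it}/m_{it}>0$ and $1$. The inequality $|ab|\le(a^2+b^2)/2$ gives
\[
|\xi|^\top|K_0|\,|\xi|\le\sum_{(i,t)}\frac{q_{it}}{m_{it}}\,\xi_{it}^2\le\xi^\top\Gamma\xi .
\]
Thus $\|P\|$, $\|\,|K_0|\,\|$ and $\|\Gamma^{-1/2}K_0\Gamma^{-1/2}\|$ are at most $1$. As $P$ is entrywise nonnegative, $\|\,|B|\,\|\le2$ and $\|\,|\widetilde K|\,\|\le3$.

Since $P^\ell=0$, the matrix $T=(I-P)^{-1}=\sum_{k<\ell}P^k$ has norm at most $\ell$. The Cauchy--Schwarz inequality and a telescoping sum give
\[
\|\Gamma^{1/2}T\xi\|^2\le\ell\sum_{k<\ell}\big(\|P^k\xi\|^2-\|P^{k+1}\xi\|^2\big)=\ell\|\xi\|^2 .
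\]
Write $T=[\,T_1\ \ T_2\,]$, where $T_1$ has $N$ columns. Column $i$ of $T_1$ has entries $\sqrt{m_{it}}$ on the copies of $i$ and zeros elsewhere. Hence $T_1^\top K_0T_1=K$. By~\eqref{eq:mass}, the numbers $m_{it}$ for a fixed $i$ sum to at most $1$ on each level, so $\|T_1\|^2\le\ell$. Also $\sum_t(m_{it}-\sum_cm_{ic})=1$, so $\|\Gamma^{1/2}T_1\|=1$. It follows that
\begin{equation}\label{eq:Tbounds}
\|T_2^\top K_0T_1\|\le\sqrt\ell,\qquad\|T_2^\top K_0T_2\|\le\ell .
\end{equation}

Next we block-diagonalize $\widetilde K$. Let $R_0=[\,I_N\ \ 0\,]$ be the first $N$ rows of $I-P$. Then $R_0T_1=I$, $BT_1=0$ and $T_1R_0+T_2B=I$. Consequently
\[
Y:=\begin{bmatrix}T_1\\-T_2^\top K_0T_1\end{bmatrix}
\quad\text{satisfies}\quad\widetilde KY=R^\top K,\qquad RY=I,\qquad\|Y\|^2\le2\ell .
\]
Let $U$ consist of the last $2N'$ columns of the identity of order $\widetilde N$, and let $C=U^\top\widetilde KU$. The matrix $V=[\,Y\ \ U\,]$ is unit lower triangular, and $V^\top\widetilde KV=\diag(K,C)$.

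Let $B_2$ and $K_{22}$ be the parts of $B$ and $K_0$ indexed by the last $N'$ copies. The relations $R_0T_2=0$ and $BT_2=I$ show that $T_2=\left[\begin{smallmatrix}0\\B_2^{-1}\end{smallmatrix}\right]$. Hence
\[
C=\begin{bmatrix}K_{22}&B_2^\top\\B_2&0\end{bmatrix},\qquad
C^{-1}=\begin{bmatrix}0&B_2^{-1}\\B_2^{-\top}&-T_2^\top K_0T_2\end{bmatrix},
\]
and~\eqref{eq:Tbounds} gives $\|C^{-1}\|\le2\ell$. The matrix $C$ stays nonsingular as $K_{22}$ is scaled to zero, so its inertia is $(N',N',0)$. If $K$ is nonsingular, then $\widetilde K^{-1}=YK^{-1}Y^\top+UC^{-1}U^\top$. Its norm is at most $3\ell\|K^{-1}\|$, because $\|K^{-1}\|\ge2$.

Finally, let $C_\Delta=C+U^\top\Delta U$. It has the inertia of $C$, and $\|C_\Delta^{-1}\|\le4\ell$. Its Schur complement in $V^\top(\widetilde K+\Delta)V$ is $K+\Delta K$, where
\[
\Delta K=Y^\top\Delta Y-Y^\top\Delta U\,C_\Delta^{-1}\,U^\top\Delta Y,\qquad
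\|\Delta K\|\le2\ell\big(\|\Delta\|+4\ell\|\Delta\|^2\big)\le4\ell\|\Delta\| .
\]
Since $RV=R$, block elimination gives (i). Sylvester's law of inertia gives (ii).
\end{proof}

\subsection{Cost and accuracy}
We apply the instance~\eqref{eq:complex} to the system $(\widetilde K/8)z=R^\top b/8$. Each copy $(i,t)$ and the multiplier of its row in $B$ are attached to node $t$. The unknowns are eliminated node by node, by decreasing depth. This order and the symbolic factorization depend only on the tree decomposition. We take $p=20w$ and $\delta=80p^2\uu$.

\begin{theorem}\label{thm:sparse}
There is an absolute constant $c_0$ such that the following holds whenever $\varepsilon:=c_0\,\ell(w^2+\ell)\uu\le1$.
\begin{enumerate}
\item[(i)] The assembly and the two unpivoted factorizations run to completion, using $O(\sum_tw_t^3)$ operations and $O(\sum_tw_t^2)$ storage. Each solve takes $O(\sum_tw_t^2)$ operations.
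\item[(ii)] Let $b\ne0$, and let $z$ be the real vector of Corollary~\ref{cor:solve}(i). Then $Rz$ solves $Kx=b$ with backward error at most $\varepsilon$.
\item[(iii)] If $\widetilde N\varepsilon\le1$, then $\widehat\nu-N'$ is the number of negative eigenvalues of a nonsingular real symmetric matrix within distance $\widetilde N\varepsilon$ of $K$.
\end{enumerate}
\end{theorem}
\begin{proof}
Node $t$ carries at most $2w_t$ unknowns, and $\widetilde K$ only couples equal or adjacent nodes. Hence $M$ only couples nodes at distance at most two. When a node is eliminated, the remaining nodes within that distance are among its sibling, its parent and its grandparent. These are pairwise at distance at most two, so elimination creates no new nonzero block. At most ten nodes lie within distance two of a given node, which justifies $p=20w$. Since each node interacts with a bounded number of others, the inequalities $ab\le a^2+b^2$ and $abc\le a^3+b^3+c^3$ give the counts in (i).

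The weights $m_{it}$ are sums of positive numbers, and each term undergoes $O(w+\ell)$ roundings. The computed entries of $\widetilde K$ thus have relative errors $O((w+\ell)\uu)$. For $c_0$ large, the computed matrix $\widehat K\approx\widetilde K/8$ satisfies $\|\,|\widehat K|\,\|\le1/2$ and $\|8\widehat K-\widetilde K\|=O((w+\ell)\uu)$, and we have $\delta\le1/8$. So Assumption~\ref{hyp} holds for $F=\ii\widehat K$, and Theorem~\ref{thm:factor} completes the proof of (i).

By Corollary~\ref{cor:solve}, $(\widetilde K+\Delta)z=R^\top b$ for a real symmetric $\Delta$ of norm $O((w^2+\ell)\uu)$. For $c_0$ large, $4\ell\|\Delta\|\le\varepsilon\le1$, and Proposition~\ref{prop:lift}(i) gives (ii).

By Theorem~\ref{thm:inertia}(ii), $\widehat\nu$ counts the negative eigenvalues of a nonsingular symmetric matrix $\widetilde K+\Delta'$ with $\|\Delta'\|=O(\widetilde N(w^2+\ell)\uu)$. For $c_0$ large, $4\ell\|\Delta'\|\le\widetilde N\varepsilon\le1$, and Proposition~\ref{prop:lift}(ii) gives (iii).
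\end{proof}

\begin{corollary}\label{cor:tw}
Suppose the graph of $K$ has treewidth less than $k$, with $2\le k\le N$. Then there is a decomposition with $w\le7k$, $\ell=O(\log N)$ and $O(N/k)$ nodes. With this decomposition, Theorem~\ref{thm:sparse} holds with $\widetilde N=O(N)$, with $O(Nk^2)$ operations and $O(Nk)$ storage, and with $\varepsilon=O\big((k^2+\log N)\,\uu\log N\big)$.
\end{corollary}
\begin{proof}
We use the standard recursive bisection. For any vertex set $X$, the vertices can be partitioned into $V_1$, $S$ and $V_2$, with $|S|\le k$, no edge between $V_1$ and $V_2$, and $|X\cap V_i|\le\frac23|X|$~\cite[Section 7.6]{cygan}.

Label each node by a vertex set $I$, starting with all vertices at the root, and let $\partial I$ be the set of neighbors of $I$ outside $I$. If $|I|\le k$, the node is a leaf with bag $I\cup\partial I$. Otherwise, take the partition for $X=I$ at even depth and for $X=\partial I$ at odd depth. The bag is $\partial I\cup(I\cap S)$, and the children are labeled $I\cap V_1$ and $I\cap V_2$. Each set $\partial(I\cap V_i)$ lies in the bag of the parent, so this is a tree decomposition.

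We also have $\partial(I\cap V_i)\subseteq(\partial I\cap V_i)\cup S$. By induction, $|\partial I|\le5k$ at even depth and $|\partial I|\le6k$ at odd depth, so $w\le7k$. The size of $I$ shrinks by a factor $2/3$ every two levels, so $\ell=O(\log N)$. For the same reason, each vertex lies in at most two labels with size in $((3/2)^jk,(3/2)^{j+1}k]$. There are thus at most $2(2/3)^jN/k$ such labels. Summing over $j\ge0$ gives at most $6N/k$ internal nodes.
\end{proof}

A dense constraint adds one vertex to the graph of the KKT matrix, with its slack attached as a leaf if there is one. It therefore raises the treewidth by at most one, whereas it fills the condensed matrices completely.

\section{Conclusion}
The worst-case accuracy loss of condensed-space methods comes from requiring a positive definite matrix, and not from fixing the elimination order. For every symmetric system, the cocoercive reformulation lets an ordinary unpivoted \ldlt{} routine deliver a solution and the inertia with backward errors linear in $\uu$. After a weighted lifting, its cost is governed by the separators of the KKT matrix itself.

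Our bounds are normwise, so the perturbations need not preserve sparsity or zero blocks. The constants are worst-case values that we have not optimized, and the inertia formula uses complex arithmetic. The reformulation also costs a constant factor more than a real Cholesky factorization with the same dense bags. We report no experiments. Measuring this factor on GPUs against extended-precision alternatives, and finding how small $\delta$ can be in practice, are left for future work.

\end{document}
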